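# Near-exact LP relaxations for maximum quasi-cliques in sparse graphs, up to density one half

Claude

*Autonomous unpublished manuscript*

**Abstract** The maximum γ-quasi-clique problem asks for a largest vertex set of edge density at least γ. Veremyev, Prokopyev, Butenko and Pasiliao bounded the linear programming (LP) relaxation of their strongest mixed integer programming (MIP) model by $O(\sqrt{|E|/\gamma})$. That relaxation can exceed the optimum by a factor of order $d$, the degeneracy of the graph. For fixed rational $\gamma,\varepsilon\in(0,1)$, we strengthen it to an exact model of size $2^{O(d\log^2 d)}|V|^{O(1)}$. If $\gamma\le 1/2$, the LP value of the new model is at most $1+\varepsilon$ times the optimum on every graph. If $1/2<\gamma<1$, the same holds unless the graph has a complete bipartite subgraph that is large relative to the optimum. In that range, assuming the Strongish Planted Clique Hypothesis, no model constructible in time $f(d)|V|^{O(1)}$ has a constant integrality gap on all graphs. The exponent of $|V|$ in our size bound depends on $\gamma$ and $\varepsilon$ and is very large.

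**Keywords** Quasi-clique · Mixed integer programming · Integrality gap · Degeneracy · Extended formulation

## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices and at least one edge. For $S\subseteq V$, write $e(S)$ for the number of edges inside $S$. The set $S$ is a *γ-quasi-clique* if $e(S)\ge\gamma\binom{|S|}{2}$, and $\omega_\gamma(G)$ is the largest size of such a set. Computing $\omega_\gamma(G)$ is NP-hard for each fixed γ [15]. Subsets of a γ-quasi-clique need not be γ-quasi-cliques, but repeatedly deleting a vertex of minimum degree gives one of every smaller size. This property is called *quasi-heredity* [15].

We measure sparsity by the *degeneracy* $d$, the largest minimum degree of a subgraph of $G$. It satisfies $d\le\sqrt{2|E|}$. The *gap* of a MIP model is its LP value divided by $\omega_\gamma(G)$.

Veremyev et al. [16] proposed four MIP models for the problem. Their Theorem 1 shows that model **F3** has the tightest relaxation of the four, and that its LP value satisfies

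$$\omega^3_{LP}(\gamma)\le \tfrac12+\tfrac12\sqrt{1+8|E|/\gamma}. \tag{1}$$

Marinelli et al. [13] later obtained bounds from a star decomposition with exponentially many variables. Miao and Balasundaram [14] derived an ellipsoidal bound from a Lagrangian dual. To our knowledge, none of these bounds has been shown to be within a factor $o(d)$ of $\omega_\gamma(G)$ on all graphs.

On the algorithmic side, Komusiewicz and Sorge [9] proved that, for fixed γ, the problem is fixed-parameter tractable in the maximum degree and in the $h$-index. Both parameters are unbounded even on trees. They also proved that the densest $k$-subgraph problem is W[1]-hard in $k$ and $d$ together. The recent exact algorithm of Xia et al. [17] has a running time bound exponential in $n$. We know of no earlier constant-factor approximation of $\omega_\gamma(G)$ in time $f(d)n^{O(1)}$ for any fixed $\gamma<1$.

Throughout, $\gamma,\varepsilon\in(0,1)$ are fixed rationals, implicit constants may depend on them, and logarithms are binary. Our contributions are the following.

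(i) We give an exact model **F5** whose relaxation is never weaker than that of **F3** (Sect. 2.2). For $\gamma\le1/2$, it has gap at most $1+\varepsilon$ at size $2^{O(d\log^2d)}n^{O(1)}$, whereas **F3** has worst-case gap $\Theta(d)$. For every γ, its LP value at this size is at most $\omega_{(1-\varepsilon)\gamma}(G)$ (Sect. 2.3).

(ii) Using only polynomial time and no increase in size, we reduce the gap of **F3** to $O(1+d(\log\log n)^2/\log n)$ for $\gamma\le1/2$, and to $O(1+\sqrt{|E|}\log\log n/\log n)$ for every γ (Sect. 2.4).

(iii) We show that the threshold $1/2$ in (i) is sharp under either of two complexity hypotheses (Sect. 3).

## 2 MIP models

Fix an acyclic orientation of $G$ in which every out-neighborhood $N^+(u)$ has at most $d$ vertices. Repeatedly removing a vertex of minimum degree produces one.

### 2.1 Known formulation from [16]

Let $\omega^u$ be an upper bound on $\omega_\gamma(G)$. The *standard choices* in [16] are $n$ and the integer part of the right-hand side of (1). We use the trivial lower bound 1 and set $z_k=0$ for $k>\omega^u$.

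**Model 1 (F3)**

$$\begin{aligned}
\max\ &\sum_{u\in V}x_u\\
\text{s.t. }&\sum_{uv\in E}y_{uv}\ge\gamma\sum_{k=1}^{\omega^u}\binom k2z_k,\\
&0\le y_{uv}\le x_u,\quad y_{uv}\le x_v\qquad\forall uv\in E,\\
&\sum_{u\in V}x_u=\sum_{k=1}^{\omega^u}kz_k,\quad \sum_{k=1}^{\omega^u}z_k=1,\quad \mathbf z\ge0,\quad \mathbf x\in\{0,1\}^V.
\end{aligned}$$

Up to a constant factor, the relaxation of this model measures only the degeneracy. The upper bound below uses the orientation argument familiar from the densest subgraph LP [5].

**Proposition 1** *We have $\omega_\gamma(G)\le\omega^3_{LP}(\gamma)\le 2d/\gamma+1$. For the standard choices of $\omega^u$, also $\omega^3_{LP}(\gamma)\ge d+1$.*

*Proof* The first inequality holds because **F3** is exact [16]. For a feasible point of the relaxation, put $\sigma=\sum_u x_u$. Charging each edge to its tail and applying Jensen's inequality gives $d\sigma\ge\sum y_{uv}\ge\gamma\sigma(\sigma-1)/2$. Hence $\sigma\le2d/\gamma+1$.

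For the lower bound, take a subgraph of minimum degree $d$, say on $m\ge d+1$ vertices. Give its vertices and edges the value $(d+1)/m$, set $z_{d+1}=1$, and set all other variables to zero. Then $\sum y_{uv}\ge\binom{d+1}2$, so this point is feasible. □

Incidence graphs of projective planes have unbounded degeneracy and no 4-cycles, so $\omega_\gamma(G)=O(1)$ for them [10]. The worst-case gap of **F3** with a standard $\omega^u$ is therefore $\Theta(d)$ for every γ. For $\gamma>1/2$, the graphs $K_{d,d}$ give a gap of order $\sqrt{|E|}$.

### 2.2 New formulation

#### 2.2.1 Anchors

Once a part $A$ of a solution is fixed, the number of solution edges meeting $A$ is linear in the remaining variables. We bound the other edges by giving each remaining vertex an allowance.

Enumerating subsets of out-neighborhoods is standard for cliques [6], and completing a set by the vertices with the most neighbors in it is standard for dense subgraphs [7]. The new ingredient is an allowance that grows with the rank of a vertex in this greedy order.

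Set

$$\alpha=1/\lceil 28/(\gamma\varepsilon)\rceil,\qquad \delta=\alpha^6/16 .$$

For $A\subseteq V$ and $u\notin A$, let $\deg_A(u)$ be the number of neighbors of $u$ in $A$. Sort $V\setminus A$ by nonincreasing $\deg_A$, breaking ties in a fixed way. The *rank* $\mathrm{rk}_A(u)\ge1$ is the position of $u$ in this list. For a target size $k$, put $\ell=\lceil\log 2k\rceil$ and define the *allowance*

$$\theta_{kA}(u)=\left\lfloor\delta\min\left\{k,\ \frac{\log \mathrm{rk}_A(u)}{\ell^2}\right\}\right\rfloor. \tag{2}$$

The family $\mathcal A_k$ of *$k$-anchors* is generated from the empty set by the following step. Given $A\in\mathcal A_k$, choose $u\notin A$ and $X\subseteq N^+(u)\setminus A$ with $|X|>\theta_{kA}(u)$. If $A\cup\{u\}\cup X$ has at most $k$ vertices, add it to $\mathcal A_k$.

**Proposition 2** *We have $|\mathcal A_k|\le(2d)^k\,2^{k\ell^2/\delta}\,n^{1/\delta}$. Every set $S$ of $k$ vertices contains some $A\in\mathcal A_k$ such that*

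$$e(S)\le e(A)+\sum_{u\in S\setminus A}\bigl(\deg_A(u)+\theta_{kA}(u)\bigr). \tag{3}$$

*Proof* We count sequences of steps. The sizes $|X|$ are positive and sum to at most $k$, so there are at most $2^k$ sequences of sizes. Fix one of them.

Fewer than $1/\delta$ steps have $|X|>\delta k$, and each of these has at most $n$ choices of $u$. In any other step, $|X|\ge\theta_{kA}(u)+1$ forces $\mathrm{rk}_A(u)<2^{\ell^2|X|/\delta}$, which bounds the number of choices of $u$. Given $u$, there are at most $d^{|X|}$ choices of $X$. Multiplying gives the first claim.

For the second claim, start with $A=\emptyset$. While some $u\in S\setminus A$ has more than $\theta_{kA}(u)$ out-neighbors in $S\setminus A$, add $u$ and these out-neighbors to $A$. At termination, $A$ is a $k$-anchor and $e(S\setminus A)\le\sum_{u\in S\setminus A}\theta_{kA}(u)$. This gives (3). □

#### 2.2.2 Anchor decomposition

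Fix an integer $K\ge1$. We express the choice of an anchor by the disjunctive construction of Balas [2]. The pairs $(k,A)$ below range over $1\le k\le K$ and $A\in\mathcal A_k$.

**Model 2 (F5($K$))** Add to **F3** the continuous variables $\lambda_{kA}\ge0$ and $w^{kA}_u$, $u\notin A$, with the constraints

$$\sum_{A\in\mathcal A_k}\lambda_{kA}=z_k\quad(k<K),\qquad \sum_{A\in\mathcal A_K}\lambda_{KA}=\sum_{k\ge K}z_k, \tag{4a}$$

$$0\le w_u^{kA}\le\lambda_{kA},\qquad\sum_{u\notin A}w_u^{kA}=(k-|A|)\lambda_{kA}, \tag{4b}$$

$$e(A)\lambda_{kA}+\sum_{u\notin A}\bigl(\deg_A(u)+\theta_{kA}(u)\bigr)w_u^{kA}\ge\gamma\binom k2\lambda_{kA}, \tag{4c}$$

$$x_u\ge\sum_{(k,A):\,u\in A}\lambda_{kA}+\sum_{(k,A):\,u\notin A}w_u^{kA}\qquad\forall u\in V. \tag{4d}$$

The only integer variables are the $n$ binary variables of **F3**.

**Proposition 3** *A binary vector $\mathbf x$ extends to a feasible solution of **F5**($K$) if and only if it is the incidence vector of a nonempty γ-quasi-clique.*

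*Proof* Necessity follows from the constraints of **F3** and Jensen's inequality.

Conversely, take the natural solution of **F3** for a γ-quasi-clique $S$. By quasi-heredity, $S$ contains a γ-quasi-clique $S'$ of size $k=\min\{|S|,K\}$. Let $A\subseteq S'$ be the anchor from Proposition 2. Set $\lambda_{kA}=1$, set $w_u^{kA}=1$ for $u\in S'\setminus A$, and set the other new variables to zero. Then (4c) follows from (3), and the remaining constraints are immediate. □

### 2.3 LP relaxation bounds

Denote the LP value of **F5**($K$) by $\omega^5_{LP}(\gamma)$. Let $\beta_\gamma(G)$ be the largest $m$ such that $G$ contains $K_{\lceil\gamma m\rceil,m}$ as a subgraph, not necessarily induced. Put

$$\bar\omega=\min\Bigl\{(1+\varepsilon)\max\{\omega_\gamma(G),\beta_\gamma(G)\},\ \ \omega_{(1-\varepsilon)\gamma}(G)\Bigr\}.$$

**Theorem 1** *Fix rational $\gamma,\varepsilon\in(0,1)$. For every graph $G$ and every integer $K\ge1$:*

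*(i) **F5**($K$) has size at most $d^K2^{O(K\log^2 2K)}n^{O(1)}$ and can be constructed within such a time bound;*

*(ii) $\omega_\gamma(G)\le\omega^5_{LP}(\gamma)\le\omega^3_{LP}(\gamma)$;*

*(iii) $\omega^5_{LP}(\gamma)\le\bar\omega$ if $K>\bar\omega$, and in all cases*

$$\omega^5_{LP}(\gamma)\le\max\left\{1,\frac{2d/\gamma+1}{K}\right\}\bar\omega;$$

*(iv) if $\gamma\le1/2$, then $\bar\omega\le(1+\varepsilon)\,\omega_\gamma(G)$.*

The difficulty is that allowances count edges that may not exist, and a small loss of density can cause a large loss of size. However, a vertex has a large allowance only if very many vertices are at least as well connected to $A$. The next lemma uses those vertices to recover the missing edges. Its last step combines a pigeonhole argument in the style of [10] with an exchange resembling Zykov symmetrization [18].

**Lemma 1** *Let $A$ and $U$ be disjoint vertex sets with $|A|+|U|=k$ and*

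$$e(A)+\sum_{u\in U}\bigl(\deg_A(u)+\theta_{kA}(u)\bigr)\ge\gamma\binom k2. \tag{5}$$

*Then $k\le\bar\omega$.*

*Proof* Both $k$ and $A$ stay fixed, so we write $\theta$ and $\mathrm{rk}$ without subscripts. Put $\Theta=\sum_{u\in U}\theta(u)$. If $\Theta=0$, then $k\le\omega_\gamma(G)\le\bar\omega$. Otherwise (2) gives $k\ge1/\delta$, and in particular $\alpha k\ge2$. Also $\Theta\le\delta k^2\le\varepsilon\gamma\binom k2$, so $k\le\omega_{(1-\varepsilon)\gamma}(G)$.

Since $1/(1+\varepsilon)\le1-\varepsilon/2$, it remains to derive a contradiction from

$$\max\{\omega_\gamma(G),\beta_\gamma(G)\}<(1-\varepsilon/2)k. \tag{6}$$

Let $H$ be the spanning subgraph of $G$ formed by the edges with at least one end in $A$. For $T\subseteq V$, put $\varphi(T)=e_H(T)-\gamma\binom{|T|}2$. By (6),

$$\varphi(T)<0\quad\text{whenever } |T|\ge(1-2\alpha)k. \tag{7}$$

Start with $T=A\cup U$. Then (5) reads $\varphi(T)+\Theta\ge0$.

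*Step 1: removing vertices of low degree.* Let $u$ be the vertex of largest rank in $U$. If

$$\gamma(|T|-1)-\deg_A(u)\ge(1+1/\alpha)\theta(u),$$

remove $u$ from $U$ and $T$, update Θ, and repeat while $U$ is nonempty. Each removal increases $\varphi(T)+\Theta$ by at least $\theta(u)/\alpha$.

Suppose that $\lceil\alpha k\rceil$ removals occur, and let $\theta^*$ be the allowance of the last of these vertices. Allowances are nondecreasing in rank, so at that moment $\varphi(T)+\Theta\ge k\theta^*\ge\Theta$. This contradicts (7).

The process therefore stops with $t:=|T|\ge(1-\alpha)k$ and $-\Theta\le\varphi(T)<0$. In particular, $\Theta\ge1$. List the remaining vertices of $U$ as $u_1,u_2,\dots$ in decreasing order of rank. Put $\theta_i=\theta(u_i)$ and $\mu=\gamma(t-1)$. Then $\theta_1\ge1$, and the stopping rule gives

$$\deg_A(u_1)>\mu-(1+1/\alpha)\theta_1. \tag{8}$$

*Step 2: choosing a scale.* Put $\eta=8\delta/\alpha^2=\alpha^4/2$. We find an index $i$ and integers $1\le r\le j\le k$ such that

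$$r\le\alpha k,\qquad \mathrm{rk}(u_i)\ge(2k)^{4r},\qquad\Theta\le\eta rj,\qquad\theta_1\le\eta j. \tag{9}$$

Moreover, either $i=1$ and $j=r$ (*type I*), or $j=i$ (*type II*).

If $\log\mathrm{rk}(u_1)\ge4\ell\alpha k$, take type I with $r=\lfloor\alpha k\rfloor\ge\alpha k/2$. Then (9) follows from $\Theta\le\delta k^2$ and $\theta_1\le\delta k$.

Otherwise, let $r_i=\lfloor\log\mathrm{rk}(u_i)/(4\ell)\rfloor$. These numbers are nonincreasing and less than $\alpha k$. If $\theta_i\ge1$, then (2) gives $\log\mathrm{rk}(u_i)/(4\ell)\ge\ell\theta_i/(4\delta)\ge1$. Hence $r_1\ge1$, and $\theta_i\le8\delta r_i/\ell$ for all $i$. With $M=\max_i ir_i$, we obtain

$$\Theta\le\frac{8\delta}{\ell}\sum_{i=1}^k\frac Mi\le8\delta M.$$

If $M\le r_1^2$, take type I with $r=r_1$. If $M>r_1^2$, an index $i$ attaining $M$ satisfies $i>r_1\ge r_i\ge1$, and we take type II with $r=r_i$. Both choices satisfy (9).

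By (8) and (9),

$$\deg_A(v)\ge\mu-\alpha j\quad\text{for all } v\notin A \text{ with }\mathrm{rk}(v)\le\mathrm{rk}(u_1). \tag{10}$$

*Step 3: most degrees are close to μ.* For $x\in T$, let $h(x)$ be its degree in $H[T]$, and put $\xi(x)=h(x)-\mu$. Counting edges gives, for every $R\subseteq T$,

$$\varphi(T\setminus R)=\varphi(T)-\sum_{x\in R}\xi(x)+\varphi(R).$$

Let $s=\lceil\alpha^2j\rceil$. Since $j\ge\theta_1/\eta\ge1/\eta$, we have $s\le2\alpha^2j\le\alpha k$. For $|R|\le s$, the identity and (7) give

$$-\sum_{x\in R}\xi(x)\le\Theta+s^2/2.$$

Apply this to the $s$ most negative values of ξ, or to all negative values if there are fewer than $s$. It follows that the negative values have total magnitude at most $(t/s)(\Theta+s^2/2)$. The positive values total less, because $\sum_{x\in T}\xi(x)=2\varphi(T)<0$. Using $\Theta\le\eta j^2$, we get

$$\sum_{x\in T}|\xi(x)|\le t\,(2\Theta/s+s)\le3\alpha^2jt.$$

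Call $x\in T$ *regular* if $|\xi(x)|\le\alpha j$. At most $3\alpha k$ vertices of $T$ are not regular.

*Step 4: an exchange or a complete bipartite subgraph.* In this step, adjacency refers to $H$. Call $v\notin T$ a *candidate* if $\mathrm{rk}(v)\le\mathrm{rk}(u_i)$. By (9), there are at least $(2k)^{4r}-k\ge k(2k)^{2r}$ candidates. To each candidate $v$ we assign three subsets $Z,Y,R$ of $T$.

- In type II, let $Z=\{u_1,\dots,u_j\}$. In type I, let $Z$ consist of $r$ regular non-neighbors of $v$, or of all of them if there are fewer. In both types, $v$ has no neighbor in $Z$.
- If $|Z|=j$, let $Y$ be the set of regular vertices outside $Z$ with at least $5\alpha j$ neighbors in $Z$. If $|Z|<j$, let $Y$ be the set of all regular vertices outside $Z$.
- Let $R$ consist of $r$ non-neighbors of $v$ in $Y$, or of all of them if there are fewer.

The set $Z$ determines $Y$, and there are at most $(k+1)^{2r}$ possible pairs $(Z,R)$. Hence some set $J$ of $k$ candidates shares the same $Z$, $Y$ and $R$.

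*Case 1: $|R|=r$.* Then $|Z|=j$, since $|Z|<j$ forces $R=\emptyset$. Replace $Z\cup R$ by $j+r\le k$ vertices of $J$, obtaining a set $T'$ of size $t$. The new vertices have no neighbors in $Z\cup R$, so

$$\varphi(T')-\varphi(T)=e_H(Z\cup R)+\sum_{v\in T'\cap J}\deg_A(v)-\sum_{x\in Z\cup R}h(x).$$

The first term is at least $5\alpha jr$. Pair the removed vertices with the new ones. By (10), a pair whose removed vertex is regular contributes at least $-2\alpha j$. This covers $R$, and in type I it also covers the $r$ vertices of $Z$. In type II, every $x\in Z$ and $v\in J$ satisfy $h(x)=\deg_A(x)\le\deg_A(u_i)\le\deg_A(v)$, so these pairs contribute at least zero. Consequently,

$$\varphi(T')\ge-\eta rj+5\alpha rj-4\alpha rj>0,$$

contradicting (7).

*Case 2: $|R|<r$.* Then every vertex of $J$ is adjacent to all of $Y\setminus R$. We claim that $|Y|\ge(\gamma-12\alpha)k$.

If $|Z|<j$, we are in type I, and $|Y|\ge t-4\alpha k\ge(1-5\alpha)k$. If $|Z|=j$, each $x\in Z$ has $h(x)\ge\mu-\alpha j$, by regularity or by (10). Counting these incidences from their other ends gives

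$$j(\mu-\alpha j)\le j|Y|+3\alpha kj+\alpha kj+5\alpha jk.$$

The four terms account for $Y$, the non-regular vertices, $Z$ itself, and the rest of $T$. For the third term, note that $|Z|\le\alpha k$ in type I and that $Z$ is independent in type II. Thus $|Y|\ge\mu-10\alpha k$, and the claim follows from $\mu\ge(\gamma-2\alpha)k$.

Now let $m=\lceil(1-\varepsilon/2)k\rceil\le k$. Since $\gamma\varepsilon/2\ge14\alpha$ and $\alpha k\ge1$,

$$\gamma m\le(\gamma-13\alpha)k\le|Y\setminus R|.$$

So $G$ contains $K_{\lceil\gamma m\rceil,m}$, contradicting (6). □

*Proof of Theorem 1* (i) Each pair $(k,A)$ contributes $O(n)$ variables and constraints. The anchors can be listed by following all the step sequences counted in Proposition 2.

(ii) This follows from Proposition 3 and from the fact that **F5**($K$) contains the constraints of **F3**.

(iii) Consider a feasible point of the relaxation and a pair with $\lambda_{kA}>0$. By (4b), the vector $\mathbf w^{kA}/\lambda_{kA}$ lies in the unit cube and has coordinate sum $k-|A|$. It is therefore a convex combination of incidence vectors of sets $U\subseteq V\setminus A$ of that size. By (4c), one of these sets satisfies (5), and Lemma 1 gives $k\le\bar\omega$.

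If $z_k=0$ for all $k\ge K$, then (4a) shows that $z_k>0$ only for $k\le\bar\omega$. The objective $\sum kz_k$ is then at most $\bar\omega$. Otherwise some $\lambda_{KA}$ is positive, so $K\le\bar\omega$. By Proposition 1, the objective is then at most $2d/\gamma+1\le(2d/\gamma+1)\bar\omega/K$.

(iv) Let $m=\beta_\gamma(G)$ and $s=\lceil\gamma m\rceil\le(m+1)/2$. Then $G$ contains $K_{s,m-s}$, which has $m$ vertices and $s(m-s)\ge\gamma m(m-1)/2$ edges. Hence $\beta_\gamma(G)\le\omega_\gamma(G)$. □

**Corollary 1** *Let $K=\lceil2d/\gamma\rceil+1$. Then **F5**($K$) has size $2^{O(d\log^2 2d)}n^{O(1)}$, which is polynomial when $d=O(\log n/(\log\log n)^2)$. If $\gamma\le1/2$, or more generally if $\beta_\gamma(G)\le\omega_\gamma(G)$, then*

$$\omega_\gamma(G)\le\omega^5_{LP}(\gamma)\le(1+\varepsilon)\,\omega_\gamma(G).$$

*Remark 1* For $\gamma\le1/2$, any $K>(1+\varepsilon)\omega_\gamma(G)$ already gives gap at most $1+\varepsilon$. One can increase $K$ until the LP value falls below $K$. The exponent of $d$ in the size is then governed by the optimum.

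### 2.4 Bounds computable in polynomial time

On graphs of large degeneracy, we can apply Corollary 1 to sampled subgraphs and use the result as $\omega^u$. Solving small subproblems to gain a logarithmic factor is a known device for hereditary problems [8]. Here a moment estimate takes the place of heredity.

**Corollary 2** *For fixed rational $\gamma\in(0,1)$, a valid $\omega^u$ can be computed in polynomial time for which **F3** has gap*

*(a) $O(1+d(\log\log n)^2/\log n)$, if $\gamma\le1/2$;*

*(b) $O(1+\sqrt{|E|}\log\log n/\log n)$, for any γ.*

*Proof* We may assume that $n$ is large. In (a), put $\Delta=d$ and $D=\lceil\log n/(\log\log n)^2\rceil$. In (b), put $\Delta=\sqrt{|E|}$ and $D=\lceil\log n/\log\log n\rceil$. Let $p$ be the largest integer power of 2 not exceeding $\min\{1,D/\Delta\}$. Let $B\subseteq V$ contain each vertex with probability $p$, 13-wise independently. There is an explicit sample space of size $n^{O(1)}$ for $B$ [1].

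In (a), obtain $G_B$ from $G[B]$ by deleting the vertices with more than $2D$ out-neighbors in $B$. In (b), let $G_B=G[B]$ if $e(B)\le D^7$, and let $G_B$ have no vertices otherwise.

Let $S$ be a maximum γ-quasi-clique and put $m=p|S|$. Proposition 1 gives $m\le cD$ for an integer $c=c(\gamma)$. For every $B$, we can compute in polynomial time a number $\tau_B$ with

$$\min\{\omega_\gamma(G_B),cD\}\le\tau_B\le2\omega_\gamma(G).$$

In (a), use Corollary 1, since $G_B$ has degeneracy at most $2D$. In (b), try all $D^{O(D)}$ sets of at most $cD$ non-isolated vertices, padded with any number of isolated ones.

Call $B$ *bad* if $|S\cap B|<m/2$ or $S\cap B\not\subseteq V(G_B)$. We use the following moment bound [3]. If a sum of 12-wise independent indicators has mean at most $\nu$, where $\nu\ge1$, then it deviates from its mean by $\nu/2$ or more with probability $O(\nu^{-6})$.

For $m\ge1$, the first bad event thus has probability $O(m^{-6})$. In (a), the second has probability $O(mD^{-6})$, by conditioning on $v\in B$ and summing over $v\in S$. In (b), it has probability at most $D^{-5}$, by Markov's inequality. Hence $\Pr(B\text{ is bad})=O(m^{-5})$.

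Put $\psi=e(S\cap B)-\gamma\binom{|S\cap B|}2$. Pairwise independence gives $\mathbb E\psi\ge0$. Since $\mathbb E|S\cap B|^4=O(m^4)$, the Cauchy–Schwarz inequality shows that bad sets contribute $O(m^{-1/2})$ to $\mathbb E\psi$. Negative values of ψ are bounded away from zero, because γ is rational. So if $m$ exceeds a constant $m_0(\gamma)$, some $B$ that is not bad has $\psi\ge0$. For this $B$, we have $\tau_B\ge m/2$.

Thus $\omega^u=\min\{n,\lfloor\max\{m_0,2\max_B\tau_B\}/p\rfloor\}$ is valid. Finally, $\omega^3_{LP}(\gamma)\le\omega^u=O(1+\Delta/D)\,\omega_\gamma(G)$. □

## 3 Densities above one half

We now show that the restriction on γ in Corollary 1 is necessary, subject to either of two hypotheses.

- The randomized *Gap Exponential Time Hypothesis* (Gap-ETH) states that, for some constant $c>0$, satisfiable 3-SAT formulas with $N$ variables and $O(N)$ clauses cannot be distinguished in time $O(2^{cN})$ from those that are not $(1-c)$-satisfiable; see [4].
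- The *Strongish Planted Clique Hypothesis* (SPCH) states that, for some constant $c>0$, a planted clique of size $N^c$ in $G(N,1/2)$ cannot be detected in time $N^{o(\log N)}$ [12].

**Theorem 2** *Fix a rational $\gamma\in(1/2,1)$ and a constant $c\ge1$. Assume either SPCH, or Gap-ETH and $c<2$. Then no algorithm with running time $f(d)n^{O(1)}$ always returns a value between $\omega_\gamma(G)$ and $c\,\omega_\gamma(G)$. In particular, no MIP model constructible in that time has gap at most $c$ on all graphs.*

We reduce from a problem of Laekhanukit, Manurangsi and Trabelsi [11]. For constants $t\ge2$ and $C\ge1$, the input is a $t$-uniform hypergraph and positive integers $q,h$. One must distinguish two cases:

- YES: some $q$ vertices contain at least $h$ hyperedges.
- NO: every set of at most $Cq$ vertices meets fewer than $h/C$ hyperedges in two or more vertices.

For every $C$, this problem is not fixed-parameter tractable in $q$. This holds for $t=2$ under Gap-ETH and for every $t$ under SPCH, by [11, Propositions 9 and 11, Lemmas 13 and 14] together with [4, 12]. The blown-up incidence graph below and its edge estimate also follow [11]. What we add is the join with a graph of density just below $2-1/\gamma$.

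*Proof* Take $t>c$, with $t=2$ in the Gap-ETH case. Let $\zeta$ be the reciprocal of a large integer, and put

$$\kappa=(1-\gamma)/\gamma,\qquad p_0=2-1/\gamma\in(0,1),\qquad\sigma=(1+2\zeta)^{-2}.$$

We may assume that $h\le q^t$ and that $q$ exceeds any given constant, as the other instances are solvable in polynomial time. Let $M$ be sufficiently large as a function of $q$. All $o(1)$ terms refer to $M\to\infty$.

*Construction.* The graph $W$ has $a=hM$ copies of each vertex and $b=qM/\zeta$ copies of each hyperedge. Each copy of a hyperedge is adjacent to all copies of its vertices. Put

$$x_0=hb=qa/\zeta,\qquad y_0=\lceil(1+\zeta)x_0/\kappa\rceil,\qquad p=p_0-2t\kappa^2\sigma\zeta/q\in(0,1).$$

Let $Q$ be a graph on $y_0$ vertices with $\bigl|2e(Y)-p|Y|^2\bigr|\le3y_0^{3/2}$ for all $Y\subseteq V(Q)$. By Hoeffding's inequality and a union bound, $G(y_0,p)$ has this property with positive probability. So $Q$ can be found in time depending only on $q$.

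Form $G$ by joining every vertex of $W$ to every vertex of $Q$. Its degeneracy is at most $ta+y_0$, which is bounded in terms of $q$. Since $ta\le x_0$, Proposition 1 gives $\omega_\gamma(G)\le c_0x_0$, where $c_0\ge1$ depends only on γ. We take $C=c_0/\zeta^2$.

Consider $T=X\cup Y$ with $X\subseteq V(W)$, $Y\subseteq V(Q)$ and $|T|=O(x_0)$. Write $|X|=sx_0$ and $|Y|=s'x_0/\kappa$. The identity $2xy+p_0y^2-\gamma(x+y)^2=-\gamma(x-\kappa y)^2$ yields

$$\frac{e(T)-\gamma\binom{|T|}2}{tax_0}=\frac{e(X)}{tax_0}-\frac{\gamma q}{2t\zeta}(s-s')^2-\sigma s'^2+o(1). \tag{11}$$

*YES case.* Let $X$ consist of all copies of the $q$ vertices and of $h$ hyperedges inside them, and let $Y=V(Q)$. Then $e(X)=tax_0$, $s=1+\zeta$ and $s'=s+o(1)$. The right-hand side of (11) is $1-\sigma(1+\zeta)^2+o(1)>0$. Hence $\omega_\gamma(G)\ge(1+1/\kappa)x_0$.

*NO case.* Let $T$ be a γ-quasi-clique, so that $s\le c_0$. Call a vertex of the hypergraph *heavy* if $X$ contains at least $\zeta a$ of its copies. There are at most $c_0x_0/(\zeta a)=Cq$ heavy vertices. Thus at most $\zeta h$ hyperedges contain two or more of them, and their copies contribute at most $\zeta tax_0$ edges to $X$. Every other hyperedge copy has at most $a+t\zeta a$ neighbors in $X$. Therefore

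$$\frac{e(X)}{tax_0}\le s\left(\frac1t+\zeta\right)+\zeta.$$

Since (11) is nonnegative,

$$\frac{\gamma q}{2t\zeta}(s-s')^2+\sigma s'^2\le\frac st+(c_0+2)\zeta.$$

For large $q$, this forces $|s-s'|\le\zeta$, and then $\sigma s'^2\le s'/t+(c_0+3)\zeta$. Hence $s,s'\le1/t+O(\sqrt\zeta)$, and

$$\omega_\gamma(G)\le\bigl(1/t+O(\sqrt\zeta)\bigr)(1+1/\kappa)x_0.$$

For small ζ, the two cases differ by a factor greater than $c$. An algorithm as in the statement would therefore solve the hypergraph problem in fixed-parameter time. □

## 4 Concluding remarks

The LP value of **F3** is within a constant factor of the degeneracy, whatever the optimum is. For $\gamma\le1/2$, the anchor constraints bring it within a factor $1+\varepsilon$ of the optimum at size $2^{O(d\log^2d)}n^{O(1)}$. For $1/2<\gamma<1$, SPCH rules out any constant factor in time $f(d)n^{O(1)}$. At $\gamma=1$, the problem is again solvable exactly in such time [6].

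These results are theoretical. The exponent $1/\delta$ is of order $(\gamma\varepsilon)^{-6}$, and we have not tested the model computationally. Propositions 2 and 3 hold for every $\delta>0$, so larger values of δ still give valid models, without the guarantee of Lemma 1. Two questions remain open: whether a constant gap for $\gamma\le1/2$ can be reached in time $2^{O(d)}n$, and whether the guarantee extends to vertex weights.
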